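\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,tikz}
\usepackage[cm]{fullpage}
\setlist{nosep}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\In}{\operatorname{In}}
\newcommand{\lca}{\operatorname{lca}}
\newcommand{\bx}{\boldsymbol{x}}

\title{A characterization of manipulation-resistant\\
facility location on unweighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents located on the vertices of a graph vote on where to place a facility,
and each of them wants it close to herself. We characterize the finite
connected unweighted graphs that have a deterministic, anonymous and Pareto
optimal mechanism which no coalition can manipulate by misreporting,
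abstaining, or voting under false names. We also characterize all such
mechanisms. Given a linear order of the vertices, call $a$ an \emph{ancestor}
of $v$ if $a$ is the earliest vertex on some shortest path from $a$ to $v$.
A mechanism exists if and only if some order satisfies two conditions, both
checkable in polynomial time. The mechanisms are exactly those that return a
nearest common ancestor of the ballots under such an order.

The proof also shows that a mechanism exists for all electorates as soon as
one exists for three ballots. Two ballots are not enough. Our results answer
the characterization questions of Nehama, Todo, and Yokoo. The $5$-cycle,
which they found as an exception to their $ZV$-line graphs, belongs to an
infinite family of $2$-connected exceptions. Moreover, there is a graph on
eight vertices that has a mechanism with the above properties, but none that
returns the first Pareto optimal location in a fixed order.
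\end{abstract}

\tableofcontents

\section{Introduction}

A group that makes a decision by voting has to expect strategic votes. By the
theorem of Gibbard~\cite{Gib} and Satterthwaite~\cite{Sat}, when preferences
are unrestricted, a deterministic rule with at least three possible outcomes
can prevent them only by being a dictatorship. When the vote is held on an
open network the difficulty is greater, since a voter can also create
identities and vote many times.

Both difficulties can disappear when the preferences share some structure.
If the outcomes are the points of a tree and every voter prefers nearer
points, one can fix a root and return the lowest common ancestor of the
ballots~\cite{Klaus,TIY}. On a cycle with six or more vertices, in contrast,
no efficient rule is safe~\cite{TOY}. This paper determines where the boundary
lies.

\subsection*{The facility location problem}

The outcomes are the vertices of a finite connected unweighted graph. Each
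agent is located on a vertex and ranks the outcomes by their distance from
her. A mechanism receives any number of ballots, each naming a vertex, and
deterministically returns a vertex. We ask for three properties.

\paragraph*{Anonymity:} The outcome depends on the ballots and not on who
cast them.

\paragraph*{Pareto optimality:} The facility cannot be moved closer to one
agent without being moved away from another.

\paragraph*{Manipulation-resistance:} No coalition can help one of its members,
and hurt none of them, by replacing its ballots with any other collection of
ballots. This covers lying, abstaining, and using false names.

\medskip
Nehama, Todo, and Yokoo~\cite{NTY} constructed such mechanisms for a
recursively defined family, the \emph{$ZV$-line graphs}. Their mechanisms
return the first Pareto optimal location in a fixed order. They conjectured
that there are no mechanisms outside their template, and that there are almost
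no other graphs. The only exceptions they found were the $5$-cycle and graphs
derived from it, and they posed the problem of turning ``almost'' into an
exact statement~\cite[Sec.~5]{NTY}.

\subsection*{Our contribution}

We give an exact statement, for the graphs and for the mechanisms. Arrange the
vertices in a linear order, and call $a$ an \emph{ancestor} of $v$ if $a$ is
the earliest vertex on some shortest $a$--$v$ path. We call the order
\emph{hierarchical} if the following hold.
\begin{itemize}
\item[$\blacktriangleright$] If $b$ is an ancestor of $a$ and $a$ is an
ancestor of $v$, then $v$ is at least as close to $a$ as to $b$.
\item[$\blacktriangleright$] If $x,p,q,y$ is an induced path whose two ends
precede its two middle vertices, then some vertex within distance one of both
$p$ and $q$ is an ancestor of all the common descendants of $x$ and $y$.
\end{itemize}
Our main result (Theorem~\ref{thm:main}) is that a graph has a mechanism with
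the three properties if and only if it has a hierarchical order, and that the
mechanisms are exactly those that return a nearest common ancestor of the
ballots. Thus the rule for trees, suitably read, is the only rule on any graph.
The ancestor relation, however, need not come from a tree. It need not be
transitive, and two ancestors of a vertex need not be comparable. Both
phenomena occur on the $5$-cycle, and most of our proof is devoted to
controlling them.

The order can be recovered from the behavior of a mechanism on at most three
ballots. Consequently, every Pareto optimal mechanism for up to three ballots
that resists single agents extends to a mechanism for all electorates that
resists coalitions. The number three is optimal.

The characterization also shows that there is more beyond the $ZV$-line graphs
than was conjectured. Every connected graph with an edge gives rise to a
$2$-connected graph that has a mechanism and is not a $ZV$-line graph; a
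single edge gives the $5$-cycle (Claim~\ref{cl:cones}). In addition, there is a
graph on eight vertices that has a mechanism, but has none of the form ``first
Pareto optimal location'' (Theorem~\ref{thm:nopriority}).

\subsection*{Related work}

The closest works are that of Nehama et al.~\cite{NTY} (see~\cite{NTYj} for
the journal version) and that of Todo, Okada, and Yokoo~\cite{TOY}. The latter
ask which graphs have a false-name-proof and Pareto optimal mechanism. They
show that a cycle has one exactly when its length is at most five, and that
grids larger than the $2\times m$ grids have none. Their mechanisms for cycles
also return the first Pareto optimal location, and they leave open the
characterization of all mechanisms even on a cycle. Theorem~\ref{thm:main}
applies to their definitions as well. Okada et al.~\cite{OTY} searched for
mechanisms with SAT solvers and showed that duplicate ballots may be ignored.
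Osoegawa et al.~\cite{OsTY} studied wheels.

For the continuous line and continuous trees, the false-name-proof mechanisms
were characterized by Todo, Iwasaki, and Yokoo~\cite{TIY}; they are the target
rules, studied on trees by Klaus~\cite{Klaus}. Without false names,
strategy-proof location was studied by Moulin~\cite{Mou} on the line, by
Schummer and Vohra~\cite{SV} on continuous networks, by Dokow et
al.~\cite{DFMN} on discrete lines and cycles, and by Filimonov and
Meir~\cite{FM} on discrete trees.

False-name-proofness~\cite{YSM} is closely tied to \emph{population
monotonicity}~\cite{TIY,Bu}. Gordon~\cite{Gor} showed, in a general model of
public decisions, that solidarity properties of this kind lead to a status quo
outcome and to strong incentive properties. The elementary arguments about
adding ballots in Section~\ref{sec:nec} are in the spirit of these works. In
particular, although our theorem implies that resistance to individuals gives
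resistance to coalitions, we do not regard that implication as new.

\section{Model}

Throughout, $G=(V,E)$ is a finite, connected, undirected and unweighted graph,
$d$ is its shortest-path distance, and $N[v]=\{u: d(u,v)\le1\}$. A
\emph{profile} $\bx$ is a nonempty finite multiset of vertices, one for each
agent or ballot. We write $\bx+v$ for $\bx$ with one more ballot for $v$. An
agent located on $v$ weakly prefers $a$ to $b$ if $d(v,a)\le d(v,b)$, and
strictly prefers it if the inequality is strict.

A \emph{mechanism} is a function $F$ from profiles to vertices. Thus all our
mechanisms are deterministic and anonymous. A \emph{$k$-ballot mechanism} is
defined only on the profiles with at most $k$ ballots.

\subsection*{Manipulation-resistance}

\begin{defn}
A mechanism $F$ is \emph{manipulation-resistant} if there are no profile
$\bx$, coalition $C$ of its agents, and profile $\bx'$ obtained by replacing
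the ballots of $C$ with an arbitrary multiset of ballots, such that all members
of $C$ weakly prefer $F(\bx')$ to $F(\bx)$ and one of them strictly prefers it.

A mechanism, or a $k$-ballot mechanism, is \emph{individually resistant} if no
single agent can obtain an outcome she strictly prefers by replacing her ballot
with one or more ballots, so that the new profile is still in the domain.
\end{defn}

The first notion is that of~\cite{NTY}. The second, which is formally weaker,
is called false-name-proofness in~\cite{TOY}.

\subsection*{Efficiency}

A location $b$ \emph{Pareto dominates} $a$ for a profile if all its agents
weakly prefer $b$ to $a$ and one of them strictly prefers it. A location that
is not dominated is \emph{Pareto optimal}, and a mechanism is Pareto optimal if
all its outcomes are. For such a mechanism nothing is lost by excluding the
empty profile: whatever location were assigned to it, the agents could not gain
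by all abstaining.

\section{Main Result}

\begin{defn}[Ancestors]\label{def:anc}
Let $<$ be a linear order of $V$; we read $a<b$ as ``$a$ is earlier than $b$''.
We write $a\preceq v$, and call $a$ an \emph{ancestor} of $v$, if $a$ is the
earliest vertex on some shortest $a$--$v$ path. The set of \emph{descendants}
of $a$ is $D(a)=\{v:a\preceq v\}$. Two vertices are \emph{comparable} if one
is an ancestor of the other.
\end{defn}

Every vertex is its own ancestor, and the earliest vertex of $V$ is an ancestor
of all vertices.

\begin{defn}[Hierarchical order]\label{def:hier}
A \emph{hammock} is an induced path $x,p,q,y$ in which both $x$ and $y$ are
earlier than both $p$ and $q$. The order is \emph{hierarchical} if:
\begin{itemize}[leftmargin=3em]
\item[(H1)] Whenever $b\preceq a\preceq v$, we have $d(v,a)\le d(v,b)$.
\item[(H2)] For every hammock $x,p,q,y$ there is a vertex $c\in N[p]\cap N[q]$
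with $D(x)\cap D(y)\subseteq D(c)$.
\end{itemize}
\end{defn}

\begin{defn}[Ancestor mechanisms]
Let $S\subseteq V$ be nonempty. A \emph{common ancestor} of $S$ is a vertex $a$
with $S\subseteq D(a)$. It is a \emph{nearest} common ancestor if
$d(v,a)\le d(v,b)$ for every $v\in S$ and every common ancestor $b$ of $S$.
We denote by $\lca(S)$ the latest common ancestor of $S$ in the order. An
\emph{ancestor mechanism} of the order is a mechanism that always returns a
nearest common ancestor of the set of locations voted for.
\end{defn}

All agents are indifferent between any two nearest common ancestors of their
locations. It is not clear from the definition that one exists; this is part
of the theorem.

\begin{thm}[Main result]\label{thm:main}
For a finite connected unweighted graph $G$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $G$ has a Pareto optimal manipulation-resistant mechanism.
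\item $G$ has a Pareto optimal individually resistant $3$-ballot mechanism.
\item $G$ has a hierarchical order.
\end{enumerate}
More precisely:
\begin{enumerate}[label=(\Roman*)]
\item Under a hierarchical order, $\lca(S)$ is a nearest common ancestor of
every nonempty set $S$, and every ancestor mechanism is Pareto optimal and
manipulation-resistant.
\item Every Pareto optimal individually resistant mechanism is an ancestor
mechanism of some hierarchical order. Every Pareto optimal individually
resistant $3$-ballot mechanism is the restriction of such an ancestor
mechanism.
\end{enumerate}
\end{thm}

For example, every order of a clique is hierarchical, and its mechanism returns
the earliest location voted for. Ordering a rooted tree by depth gives the
usual ancestors. For the $5$-cycle, name the vertices by their ranks. If they
appear around the cycle as $1,2,4,5,3$, the order is hierarchical, and $2$ and
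$3$ are incomparable ancestors of $4$. If they appear as $1,2,5,3,4$, the order
is again hierarchical, and $2\preceq3\preceq4$ although $2\not\preceq4$.

\subsection{Implications: Graphs and mechanisms beyond the $ZV$-line family}

The set $D(a)$ is found by comparing distances from $a$ in $G$ with distances
in the subgraph induced by $\{v:v\ge a\}$. Also, an ancestor mechanism has
$F(a,v)=a$ exactly when $a\preceq v$. So Theorem~\ref{thm:main} gives the
following.

\begin{cor}
Up to changes of outcome to which all participating agents are indifferent, a
Pareto optimal manipulation-resistant mechanism on $G$ is determined by its
values on two ballots and is computable in polynomial time from an order of
$V$. In particular, there are at most $|V|!$ such mechanisms up to these
changes. Whether a given order is hierarchical can be checked in polynomial
time.
\end{cor}

For the examples below we use three observations. First, (H1) holds trivially
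if $a=b$ or $d(v,a)\le1$. Second, each end of a hammock $x,p,q,y$ is an
ancestor of both $p$ and $q$, so it has a descendant at distance two. Under
(H1) the two ends are incomparable, since $x\preceq y\preceq p$ would violate
it. Third, (H1) implies:
\begin{equation}\label{eq:square}
\text{the two earliest vertices of an induced $4$-cycle are nonadjacent.}
\end{equation}
Indeed, if the cycle is $r,p,z,q$ with $r$ earliest and $p$ second, then
$r\preceq p\preceq q$ while $d(q,p)>d(q,r)$.

\begin{claim}
The $3$-dimensional cube has a Pareto optimal individually resistant $2$-ballot
mechanism, but no hierarchical order. Hence three cannot be replaced by two in
Theorem~\ref{thm:main}(b).
\end{claim}

\begin{proof}
On $\{0,1\}^3$, return the coordinatewise minimum of the ballots. For two
ballots this lies on a shortest path between them, so it is Pareto optimal. In
each coordinate a truthful ballot is optimal.

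Suppose an order satisfies (H1). Let $r$ be the earliest vertex and $z$ the
earliest vertex at distance two from $r$. By~\eqref{eq:square}, $z$ precedes
all neighbors of $r$. So $z$ is the earliest vertex of the $6$-cycle formed by
the vertices at distance one or two from $r$. Its antipode $p$ lies on this
cycle, so $r\preceq z\preceq p$. But $d(p,z)=3$ and $d(p,r)=1$. (The
impossibility for the cube is due to~\cite{TOY}.)
\end{proof}

For a connected graph $H$ with at least one edge, let $P(H)$ be obtained by
subdividing every edge twice and adding a vertex $r$ adjacent to all the
original vertices. This graph is $2$-connected and has girth five, and $P(K_2)$
is the $5$-cycle.

\begin{claim}\label{cl:cones}
$P(H)$ has a Pareto optimal manipulation-resistant mechanism, and it is not a
$ZV$-line graph.
\end{claim}

\begin{proof}
Put $r$ first, then the original vertices, and then the subdividing vertices.
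The descendants of a subdividing vertex are within distance one of it. An
original vertex $a$ has no ancestors but $a$ and $r$, and its other descendants
are the subdividing vertices on the edges of $H$ at $a$. These are within
distance two of $a$ and at distance two from $r$, so (H1) holds. The ends of a
hammock $x,p,q,y$ must be original vertices. Then $D(x)\cap D(y)=\{p,q\}$, and
the earlier of $p,q$ satisfies (H2).

In a $2$-connected $ZV$-line graph, each part $V_i$
of~\cite[Defs.~2 and~4]{NTY} is a single vertex. So there is an ordered set $Z$
such that $V\setminus Z$ is independent and every set $N[v]\cap Z$ is an
interval of $Z$. Let $u,u'$ be two neighbors of the leftmost vertex $z$ of $Z$.
Each of $N[u]\cap Z$ and $N[u']\cap Z$ contains $z$ and another vertex, and
hence contains the second vertex of $Z$. This gives a cycle of length three or
four, which $P(H)$ does not have.
\end{proof}

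If we allow $H$ to consist of two parallel edges, the same order satisfies (H1)
and violates (H2). So (H2) does not follow from (H1).

Last, let $B$ be the following graph. Its edges are $rx$, $ry$, $xp$, $xp'$,
$yq$, $yq'$, $pq$, $p'q'$, and the four edges from $c$ to $p,q,p',q'$.
\begin{center}
\begin{tikzpicture}[scale=.85,
 every node/.style={circle,draw,inner sep=0pt,minimum size=6.5mm}]
\node (r) at (0,2.4) {$r$};
\node (x) at (-3,0) {$x$};   \node (y) at (3,0) {$y$};
\node (p) at (-1.2,1) {$p$}; \node (q) at (1.2,1) {$q$};
\node (pp) at (-1.2,-1) {$p'$}; \node (qq) at (1.2,-1) {$q'$};
\node (c) at (0,0) {$c$};
\draw (r) to[bend right=25] (x); \draw (r) to[bend left=25] (y);
\draw (x)--(p)--(q)--(y)--(qq)--(pp)--(x);
\draw (c)--(p) (c)--(q) (c)--(pp) (c)--(qq);
\end{tikzpicture}
\end{center}

\begin{thm}\label{thm:nopriority}
$B$ has a Pareto optimal manipulation-resistant mechanism. However, for no
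order of its vertices is the mechanism that returns the first Pareto optimal
location individually resistant.
\end{thm}

\begin{proof}
Take the order $r,x,y,c,p,q,p',q'$ and put $K=\{c,p,q,p',q'\}$. Then
$D(x)=K\cup\{x\}$, $D(y)=K\cup\{y\}$ and $D(c)=K$. Only $r$, $x$ and $y$ have
descendants at distance more than one. Every vertex of $K$ is within distance
two of $x$ and of $y$, and at distance at least two from $r$, so (H1) holds.
The ends of any hammock are $x$ and $y$, and $c$ satisfies (H2).

Now take any hierarchical order. We show that $x\preceq q,q'$ and
$y\preceq p,p'$. We use the symmetries of $B$ and the basic facts in
Lemma~\ref{lem:basic} below.

First, $x$ and $c$ precede $p$ and $p'$. Otherwise, by~\eqref{eq:square}, we
may assume that $p<p'$ and that both precede $x$ and $c$. Then $p\preceq p'$,
so (H1) gives $p'\not\preceq q$. The path $p',c,q$ now shows that $q<c$, and
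by~\eqref{eq:square}, $q$ and $q'$ precede $y$ and $c$. Thus $p,q,p',q'$ all
precede $c$, and so are pairwise comparable. The situation is now symmetric,
and we may assume that $p$ is the earliest of the four. Let $s$ be the earlier
of $p',q'$. Since $p\preceq s$, (H1) excludes $s\preceq q$, so $q\preceq s$.
If $s=p'$ then $q\preceq s\preceq y$, and if $s=q'$ then $p\preceq s\preceq x$.
Both violate (H1). This proves the assertion, and by symmetry $y$ and $c$
precede $q$ and $q'$.

Suppose that $x\not\preceq q$. Then $q$ is the earliest vertex of the path
$x,p,q$. By Lemma~\ref{lem:basic}(c), $x$ and $p$ are descendants of both $y$
and $c$. The vertices $y,c$ are comparable and $c\preceq y\preceq p$ violates
(H1), so $y<c$. Also $y<r$, since $y\preceq x$. Thus $y$ is the earliest vertex
of the shortest path $r,y,q,c$, and by Lemma~\ref{lem:basic}(a), $r$ and $c$
are incomparable. But the earliest vertex of the shortest path $r,x,p,c$ is
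$r$ or $c$, a contradiction. So $x\preceq q$, and the other three relations
follow by symmetry.

By Theorem~\ref{thm:main}, every Pareto optimal individually resistant
mechanism has $F(x,q,q')=x$ and $F(y,p,p')=y$. In the first profile $y$ is also
Pareto optimal: the only other vertex within distance one of both $q$ and $q'$
is $c$, and $d(x,c)=d(x,y)$. Likewise $x$ is Pareto optimal in the second
profile. An order that selects these outcomes would have to place each of
$x,y$ before the other.
\end{proof}

\section{Proof of Main Result (Thm.~\ref{thm:main})}

We first study relations that resemble $\preceq$ but are not assumed to come
from an order, and show that they do come from one. We then extract such a
relation from a mechanism, which proves (II). Finally we prove (I). The
equivalence follows, since (a)$\Rightarrow$(b) is immediate, (II) gives
(b)$\Rightarrow$(c), and (I) gives (c)$\Rightarrow$(a).

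\subsection{Ancestry relations}

An \emph{ancestry relation} is a reflexive relation $\preceq$ on $V$ such that:
\begin{itemize}[leftmargin=3em]
\item[(R1)] Every shortest path has a \emph{top}, that is, a vertex $t$ on it
with $t\preceq u$ for all $u$ on it.
\item[(R2)] Whenever $b\preceq a\preceq v$, we have $d(v,a)\le d(v,b)$.
\item[(R3)] There are no three distinct vertices with
$a\preceq b\preceq c\preceq a$.
\end{itemize}
If an order satisfies (H1), then the relation of Definition~\ref{def:anc} is an
ancestry relation, and the top of a shortest path is its earliest vertex.

Fix an ancestry relation, and use the terms ancestor, comparable, and $D(a)$ as
before. Taking $v=b$ in (R2) shows that $\preceq$ is antisymmetric. We write
$a\prec v$ if $a\preceq v$ and $a\ne v$. We write $a\to v$, and call $a$ an
\emph{in-neighbor} of $v$, if $a\prec v$ and the two are adjacent. By (R1),
every edge is directed in exactly one way. Let
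$\In[v]=\{v\}\cup\{a:a\to v\}$. An \emph{exit} from $D(a)$ is a pair $(v,w)$ of
adjacent vertices with $v\in D(a)$ and $w\notin D(a)$.

\begin{lem}\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $a\preceq v$, then $a$ is the top of every shortest $a$--$v$ path.
\item Every exit $(v,w)$ from $D(a)$ is of one of the following two kinds,
where $k=d(a,v)$.
\begin{itemize}
\item \emph{Near:} $k\le1$ and $w\prec a$.
\item \emph{Far:} $k\ge2$, $d(a,w)=k$, and on every shortest $a$--$w$ path the
top is the neighbor $f$ of $a$. We call any such $f$ a \emph{guard} of the
exit. It satisfies $f\to a$, $f\prec w$ and $d(f,w)=k-1$.
\end{itemize}
\item If $a\to b$, then $D(b)\subsetneq D(a)$.
\item Any two vertices of $\In[v]$ are comparable.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The top $t$ satisfies $t\preceq a\preceq v$. So $d(v,a)\le d(v,t)$, and
hence $t=a$.

(b) By (a), $d(a,w)\ne k-1$. If $d(a,w)=k+1$, extend a shortest $a$--$v$ path
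by $w$. Its top is not $a$, and by antisymmetry it is no other vertex of
$D(a)$. So $w\prec a\preceq v$, and (R2) gives $k\le1$. If $d(a,w)=k$, let
$f\ne a$ be the top of any shortest $a$--$w$ path. By (R2),
\[
k\le d(v,f)\le 1+d(w,f)=1+k-d(a,f),
\]
so $f$ is adjacent to $a$. The exit is near if $k=1$, as then $f=w$, and it is
far otherwise.

(c) Clearly $a\notin D(b)$. Suppose $u\in D(b)\setminus D(a)$. A shortest path
from $b$ to $u$ contains an exit $(v,w)$ from $D(a)$, with $b\prec w$ and
$d(b,w)=d(b,v)+1$. By (R3) the exit is far. Let $f$ be a guard, so that
$f\to a\to b$. Then $f\preceq b$: this follows from (R3) if $f$ and $b$ are
adjacent, and from (R1) for the path $f,a,b$ if they are not. But
$d(f,w)=d(a,v)-1\le d(b,v)<d(b,w)$, contradicting (R2).

(d) Adjacent vertices are comparable. If $x\to v$ and $y\to v$ with $x,y$
distinct and nonadjacent, then the top of $x,v,y$ is $x$ or $y$.
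\end{proof}

\begin{lem}\label{lem:order}
Every ancestry relation is the ancestor relation of a linear order that
satisfies (H1).
\end{lem}

\begin{proof}
It suffices to show that the digraph of $\prec$ has no cycle. Indeed, in any
linear order extending it, the top of a shortest path is its earliest vertex.
By Lemma~\ref{lem:basic}(a), Definition~\ref{def:anc} then gives back
$\preceq$.

Suppose there is a cycle. Among the strongly connected components with more
than one vertex, choose one, $Z$, that cannot be reached from any of the
others. Let $Z_0$ be the set of vertices of $Z$ that have no in-neighbor in
$Z$. By Lemma~\ref{lem:basic}(c), for every $b\in Z$ there is $b_0\in Z_0$ with
$D(b)\subseteq D(b_0)$. For $a\in Z_0$, choose $b\in Z$ with $b\prec a$. Then
$b_0\preceq a$, and $b_0\ne a$ because $b\in D(b_0)\setminus D(a)$. Hence $Z_0$
contains a cycle of $\prec$. Let $C$ be a shortest one. By antisymmetry and
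(R3), it has at least four vertices.

Some vertex of $C$ has an in-neighbor. To see this, take consecutive vertices
$b\prec a\prec u$ of $C$. By minimality, $u\notin D(b)$. So a shortest
$a$--$u$ path contains an exit $(v,w)$ from $D(b)$, with $a\prec w$. By (R3)
it is far, and its guard is an in-neighbor of $b$.

Now let $b\prec a$ be any two consecutive vertices of $C$, and let $g\to a$.
Then $g\notin Z$. Therefore $g\notin D(b)$, as otherwise $b\preceq g\prec a$
would put $g$ in $Z$. Also $d(b,a)\ge2$, since $a\in Z_0$. So $(a,g)$ is a far
exit from $D(b)$, and its guard $g'$ satisfies $g'\to b$ and $g'\prec g$.

Repeating this step backwards around $C$ gives an infinite sequence
$g\succ g'\succ g''\succ\cdots$ of vertices outside $Z$, each with an arc into
$Z$. The sequence contains a cycle, contradicting the choice of $Z$.
\end{proof}

The relation may fail to be transitive, but over short distances the failure
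can be repaired by moving along one edge.

\begin{lem}\label{lem:repair}
Let the order satisfy (H1). If $a\preceq y\preceq u$ and $d(a,y)\le3$, then
some $g\in\In[a]$ is an ancestor of $u$.
\end{lem}

\begin{proof}
Assume $u\notin D(a)$, and follow a shortest path from $y$ to $u$. Its vertices
are descendants of $y$, so none is earlier than $a$. Hence its first exit
$(v,w)$ from $D(a)$ is far. A guard $g$ satisfies $g\preceq w$ and
$d(g,w)=d(a,v)-1\le d(y,w)+1$.

If $u\notin D(g)$, the part of the path from $w$ to $u$ contains an exit
$(v',w')$ from $D(g)$, which is again far. Its guard $g'$ satisfies
$d(g',w')=d(g,v')-1\le d(y,v')<d(y,w')$. But $g'\preceq y\preceq w'$ by
Lemma~\ref{lem:basic}(c), contradicting (H1).
\end{proof}

\subsection{From a mechanism to an order: Proof of (II)}\label{sec:nec}

Let $F$ be a Pareto optimal individually resistant $3$-ballot mechanism. An
agent can cast additional ballots herself, so within the domain of $F$:
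\begin{itemize}[leftmargin=3em]
\item[(M)] Adding ballots to a profile never strictly benefits one of its
agents.
\end{itemize}
Define $a\preceq v$ to mean $F(a,v)=a$. By Pareto optimality, this relation is
reflexive.

\begin{lem}\label{lem:three}
For a profile $\bx$ of two or three ballots, $F(\bx)\preceq u$ for every
$u\in\bx$. Moreover, if $u$ is one of the ballots and $b\preceq v$ for each of
the other ballots $v$, then $d(u,F(\bx))\le d(u,b)$.
\end{lem}

\begin{proof}
Let $c=F(\bx)$, and replace one ballot other than $u$ by $c$. The outcome is
still $c$, since an agent on $c$ could cast the replaced ballot. By (M) for
this agent, the outcome remains $c$ when the third ballot, if any, is removed.
So $F(c,u)=c$.

For the second statement, it suffices to show that the outcome is $b$ when the
agent on $u$ reports $b$. For two ballots this is the definition. In a profile
$(b,v,v')$ with $b\preceq v,v'$, all agents weakly prefer $b$ to the outcome,
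by (M). As one of them is on $b$, Pareto optimality forces the outcome to be
$b$.
\end{proof}

\begin{lem}\label{lem:isancestry}
The relation $\preceq$ is an ancestry relation.
\end{lem}

\begin{proof}
(R2) In the profile $(a,v)$ the outcome is $a$, and the agent on $v$ can obtain
$b$ by reporting it.

(R1) Let $P$ be a shortest $u$--$v$ path. By Pareto optimality, the outcome for
two ballots lies on a shortest path between them. So $P$ has a vertex $c$ whose
distances from $u$ and $v$ are those of $F(u,v)$. By (M) and Pareto optimality,
$F(u,v,c)=c$. Hence $c\preceq u,v$ by Lemma~\ref{lem:three}. Let $w$ be a
vertex of $P$, say between $c$ and $v$. Then $e=F(c,w)$ lies on a shortest
$c$--$v$ path, and $e\preceq c\preceq v$. By (R2), $e=c$, that is,
$c\preceq w$.

(R3) Suppose $a\prec b\prec c\prec a$. Three applications of (R2) show that
the three pairwise distances have a common value $\delta>0$. The vertex
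$e=F(a,b,c)$ is an ancestor of all three. By (R2), it is at distance at least
$\delta$ from each of them. So $a$ Pareto dominates $e$, a contradiction.
\end{proof}

By Lemma~\ref{lem:order}, $\preceq$ is the ancestor relation of an order $<$
that satisfies (H1).

\begin{lem}
This order satisfies (H2).
\end{lem}

\begin{proof}
Let $x,p,q,y$ be a hammock, and let $J=\In[p]\cap\In[q]$. This set contains the
earlier of $p,q$. Let $c$ be its earliest vertex. The vertices $x,c\in\In[p]$
are comparable, and $c\preceq x\preceq q$ would violate (H1). So $x\preceq c$,
and similarly $y\preceq c$.

Suppose that $u\in D(x)\cap D(y)$ and $u\notin D(c)$. Apply
Lemma~\ref{lem:three} to $c'=F(p,q,u)$. Since $x\preceq q,u$, we get
$d(p,c')\le1$. Since $y\preceq p,u$, we get $d(q,c')\le1$. So $c'\in J$, and
therefore $c\preceq c'\preceq u$ and $d(c,c')\le2$. By Lemma~\ref{lem:repair},
some $g\in\In[c]$ is an ancestor of $u$. By Lemma~\ref{lem:basic}(c), it is an
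ancestor of $p$ and $q$ too.

Next apply Lemma~\ref{lem:three} to $e=F(c,p,u)$. Since $g\preceq p,u$ and
$x\preceq c,u$, we get $e\in\In[c]\cap\In[p]$. In the same way,
$e'=F(c,q,u)$ belongs to $\In[c]\cap\In[q]$. Both are ancestors of $u$, so both
differ from $c$, and hence are earlier than $c$. By
Lemma~\ref{lem:basic}(c,d), they are comparable, and each is an ancestor of $p$
and of $q$. By symmetry, assume $e\preceq e'$. Then (H1) gives
$d(p,e')\le d(p,e)\le1$. So $e'\in J$, contradicting the choice of $c$.
\end{proof}

Thus the order is hierarchical. By Lemma~\ref{lem:three}, and by Pareto
optimality for a single ballot, $F$ always returns a nearest common ancestor.
Returning $\lca$ on larger profiles extends $F$ to an ancestor mechanism, by
Lemma~\ref{lem:nearest} below.

Now let $F$ be Pareto optimal and individually resistant on all profiles, so
that (M) holds for all profiles. Take the order obtained from its restriction
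to three ballots. Let $\bx$ be a profile and $c=F(\bx)$. By (M) and Pareto
optimality, $F(\bx+c)=c$. By (M) for the agent on $c$, $F(c,u)=c$ for every
$u\in\bx$. So $c$ is a common ancestor. Let $b$ be any common ancestor. By (M),
every $u\in\bx$ weakly prefers $F(b,u)=b$ to $F(\bx+b)$, so $F(\bx+b)=b$ by
Pareto optimality. By (M) again, every $u\in\bx$ weakly prefers $c$ to $b$.
Hence $c$ is a nearest common ancestor, which proves (II).

\subsection{From an order to a mechanism: Proof of (I)}

Fix a hierarchical order. We show that the agents agree on a best common
ancestor, and then that no coalition can do better than this location.

\subsubsection*{The agents agree on a common ancestor}

Call two vertices \emph{partners} if they are the ends of a hammock and have a
common in-neighbor.

\begin{lem}\label{lem:far}
Let $(v,w)$ be a far exit from $D(a)$, and let $a,p_1,\dots,p_k=v$ be a
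shortest path. Then either
\begin{enumerate}[label=(\roman*)]
\item $k=2$, and $a$ and $w$ are partners; or
\item $p_2\preceq w$ and $d(p_2,w)=k-1$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $a\to p_1$, the vertex $p_1$ is not a guard, so it lies on no shortest
$a$--$w$ path. Hence $p_1,\dots,p_k,w$ is a shortest path. Its top is not
$p_1$, because $D(p_1)\subseteq D(a)$. If the top is $p_j$ with $j\ge2$, then
$a\preceq p_j\preceq p_1$ and (H1) give $j=2$, which is (ii). If the top is
$w$, let $f$ be a guard. Then $f\preceq w\preceq p_1$ gives
$k=d(p_1,w)\le d(p_1,f)\le2$. So $a,p_1,v,w$ is a hammock, and $f$ is an
in-neighbor of both its ends.
\end{proof}

\begin{lem}\label{lem:partner}
Let $b<a$ be ancestors of $v$ with $d(v,b)<d(v,a)$. Then $a$ has a partner $y$
with $D(b)\subseteq D(y)$.
\end{lem}

\begin{proof}
We use induction on $d(v,b)$. As $b\notin D(a)$, a shortest path from $v$ to
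$b$ contains an exit $(v',w)$ from $D(a)$. Put $k=d(a,v')$. Then
\[
k\ge d(v,a)-d(v,v')>d(v',b)=d(w,b)+1 .
\]
So the exit is far and $d(w,b)\le k-2$. In case (i) of Lemma~\ref{lem:far} we
have $w=b$, and we take $y=b$.

In case (ii), put $z=p_2$. Then $b<a<z$, both $b$ and $z$ are ancestors of $w$,
and $d(w,b)<d(w,z)$. Since $d(w,b)<d(v,b)$, induction gives a partner $y'$ of
$z$ with $D(b)\subseteq D(y')$. Let $y$ be a common in-neighbor of $z$ and
$y'$. Then $D(b)\subseteq D(y)$, and in particular $y\le b<a$. So $(z,y)$ is an
exit from $D(a)$, and it is far because $d(a,z)=2$. Case (ii) of
Lemma~\ref{lem:far} for this exit would give $z\preceq y$, which is false.
Hence $y$ is a partner of $a$.
\end{proof}

\begin{lem}\label{lem:nearest}
For every nonempty $S\subseteq V$, $\lca(S)$ is a nearest common ancestor of
$S$.
\end{lem}

\begin{proof}
Let $a=\lca(S)$, and suppose some $v\in S$ is strictly closer to another common
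ancestor $b$. By Lemma~\ref{lem:partner}, there is a hammock $a,p,q,y$ with
$S\subseteq D(a)\cap D(y)$. By (H2), some $c\in N[p]\cap N[q]$ is a common
ancestor of $S\cup\{p,q\}$. The vertices $a,c\in\In[p]$ are comparable, and
$c\preceq a\preceq q$ would violate (H1). So $c$ is later than $a$, a
contradiction.
\end{proof}

\subsubsection*{No coalition can do better}

We need two facts about ancestors at distance two. The first makes the repair
of Lemma~\ref{lem:repair} work for all descendants at once.

\begin{lem}\label{lem:helly}
If $x\preceq y$ and $d(x,y)=2$, then $D(y)\subseteq D(f)$ for some
$f\in\In[x]$.
\end{lem}

\begin{proof}
List $\In[x]$ as $x=f_0>f_1>\dots>f_m$, and let
$U_j=D(y)\cap\bigcup_{i\le j}D(f_i)$. By Lemma~\ref{lem:repair}, $U_m=D(y)$.
We show by induction on $j$ that $U_j\subseteq D(f)$ for some
$f\in\{f_0,\dots,f_j\}$. For $j=0$ take $f=x$.

Suppose that $f$ works for $j$, but there is $u\in U_{j+1}\setminus D(f)$. Then
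$u\notin U_j$ and $f_{j+1}\preceq u$. Let $e=\lca(\{x,f,u\})$. By
Lemma~\ref{lem:basic}(d), $f_{j+1}$ is a common ancestor of this set. So
$e\ge f_{j+1}$, and Lemma~\ref{lem:nearest} gives $e\in\In[x]$. Since
$u\notin U_j$, it follows that $e=f_{j+1}$.

We also have $f\preceq y\preceq u$ and $d(f,y)\le3$. By Lemma~\ref{lem:repair},
some $g\in\In[f]$ is an ancestor of $u$, and hence a common ancestor of
$\{x,f,u\}$. Lemma~\ref{lem:nearest} gives $d(f,e)\le1$. So $f_{j+1}\to f$, and
$U_{j+1}\subseteq D(f_{j+1})$ by Lemma~\ref{lem:basic}(c).
\end{proof}

\begin{lem}\label{lem:two}
Let $y,p,x$ and $y,p',x'$ be shortest paths, where $x<x'<y$, $y\to p$ and
$y\to p'$. Then either $d(x,x')\le2$, or $d(x,x')=3$ and $x\preceq x'$.
\end{lem}

\begin{proof}
Both $x$ and $x'$ are ancestors of $y$. If $d(x,x')=4$, then $x,p,y,p',x'$ is a
shortest path. This gives $x\preceq x'\preceq p$, which violates (H1). It
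remains to exclude the case where $d(x,x')=3$ and $x,x'$ are incomparable.

If $p'\in D(x)$, then $(p',x')$ is a far exit from $D(x)$, so $d(x,p')=3$.
Lemma~\ref{lem:far} for the path $x,p,y,p'$ then gives $y\preceq x'$, which is
false. Hence $(y,p')$ is a far exit from $D(x)$. Its guard $f$ satisfies
$f\to x$ and $f\to p'$. The top of the shortest path $x,f,p',x'$ is neither
$p'$ nor one of the ends, so it is $f$. Thus $\{x,x'\}$ has a common ancestor
adjacent to $x$. The same argument, with the roles exchanged, gives one
adjacent to $x'$. By Lemma~\ref{lem:nearest}, $\lca(\{x,x'\})$ is within
distance one of both, contradicting $d(x,x')=3$.
\end{proof}

\begin{lem}\label{lem:step}
If $S\not\subseteq D(y)$, there is a vertex $f<y$ with $D(y)\subseteq D(f)$
such that
\begin{enumerate}[label=(\roman*)]
\item $d(u,f)<d(u,y)$ for some $u\in S$; and
\item $d(u,f)\le d(u,y)$ for every $u\in S\setminus D(f)$.
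\end{enumerate}
\end{lem}

\begin{proof}
Note that on a shortest path starting at a vertex $a$, the first exit $(v,w)$
from $D(a)$ is near, because $d(a,w)=d(a,v)+1$.

\smallskip\noindent
\emph{Case 1: some in-neighbor of $y$ lies on a shortest path from $y$ to a
vertex of $S$.} Let $f$ be the earliest such in-neighbor. Then
$D(y)\subseteq D(f)$ and (i) holds. Suppose $u$ violates (ii). Then there is a
shortest path $f,y,\dots,u$. Its first exit from $D(f)$ is near, so it has the
form $(y,w)$ with $w<f$. This contradicts the choice of $f$.

\smallskip\noindent
\emph{Case 2: there is no such in-neighbor.} For each $u\in S\setminus D(y)$,
fix a shortest path $P_u$ from $y$ to $u$. Its first exit from $D(y)$ is near
and is not its first edge. So $P_u$ begins with $y,p_u,x_u$, where $y\to p_u$
and $x_u\prec y$. Let $x$ be the earliest of the vertices $x_u$. By
Lemma~\ref{lem:helly}, choose $f\in\In[x]$ with $D(y)\subseteq D(f)$. Then
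$f<y$, and (i) holds for any $u$ with $x_u=x$.

To prove (ii), let $u\in S\setminus D(f)$. Say that a vertex $z$ \emph{catches
up} at a vertex $t$ of $P_u$ if $d(z,t)\le d(y,t)$. It then catches up at all
subsequent vertices of $P_u$ as well. So it suffices to show that $f$ catches
up somewhere.

Let $(v,w)$ be the first exit of $P_u$ from $D(f)$. Since $y,p_u\in D(f)$, we
have $v\ne y$, and $w$ is $x_u$ or lies beyond it. If the exit is near, $f$
catches up at $v$. So assume it is far. Either $f=x$, or $f\to x$ and then $x$
lies on no shortest $f$--$w$ path, by Lemma~\ref{lem:basic}(b). In both cases
$d(f,w)\le d(x,w)$. It is therefore enough to show that $x$ catches up at $w$.

If $d(x,x_u)\le2$, then $x$ catches up already at $x_u$. Otherwise,
Lemma~\ref{lem:two} gives $d(x,x_u)=3$ and $x_u\in D(x)$. As
$D(x)\subseteq D(f)$, we have $w\notin D(x)$. So the part of $P_u$ from $x_u$
to $w$ contains an exit $(v',w')$ from $D(x)$. If it is near, $x$ catches up at
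$v'$. If it is far, then
\[
d(x,w')=d(x,v')\le 3+d(x_u,v')=d(y,w'),
\]
and $x$ catches up at $w'$.
\end{proof}

\begin{lem}\label{lem:climb}
If $S\not\subseteq D(y)$, there are a common ancestor $b$ of $S\cup D(y)$ and a
vertex $u\in S\setminus D(y)$ with $d(u,b)<d(u,y)$.
\end{lem}

\begin{proof}
We use induction on the position of $y$ in the order. Take $f<y$ from
Lemma~\ref{lem:step}. If $S\subseteq D(f)$, take $b=f$ and $u$ from (i). Since
$f\preceq y$, (H1) shows that $u\notin D(y)$. Otherwise, induction gives a
common ancestor $b$ of $S\cup D(f)$ and $u\in S\setminus D(f)$ with
$d(u,b)<d(u,f)$. By (ii), $d(u,f)\le d(u,y)$, and $D(y)\subseteq D(f)$
completes the proof.
\end{proof}

We can now finish the proof of (I). Let $F$ be an ancestor mechanism, $\bx$ a
profile, $S$ the set of its locations, and $a=F(\bx)$. We claim that no
location $y$ satisfies the following.
\begin{itemize}[leftmargin=3em]
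\item[$(\star)$] Some agent strictly prefers $y$ to $a$, and every agent
located outside $D(y)$ weakly prefers $y$ to $a$.
\end{itemize}
If $S\subseteq D(y)$, then $y$ is a common ancestor, so no agent strictly
prefers it to $a$. If $S\not\subseteq D(y)$, then Lemma~\ref{lem:climb} and
$(\star)$ give a common ancestor $b$ of $S$ and $u\in S$ with
$d(u,b)<d(u,y)\le d(u,a)$. This is impossible because $a$ is a nearest common
ancestor.

A location that Pareto dominates $a$ would satisfy $(\star)$. So would the
outcome $y$ of a beneficial deviation by a coalition: the agents outside the
coalition keep their ballots, and hence lie in $D(y)$, while its members weakly
prefer $y$ and one of them strictly prefers it. Therefore $F$ is Pareto optimal
and manipulation-resistant. This completes the proof of
Theorem~\ref{thm:main}.\qed

\section{Summary \& Future Work}

On a finite connected unweighted graph, the deterministic, anonymous, Pareto
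optimal and manipulation-resistant mechanisms are exactly the ancestor
mechanisms of hierarchical orders. Their existence is decided by the profiles
with at most three ballots. An order of the locations thus underlies every such
mechanism, as the constructions of~\cite{NTY,TOY} suggested. In general,
though, the order has to be applied to shortest paths and not to the set of
Pareto optimal locations.

A hierarchical order is a certificate that can be verified efficiently. We make
no claim about the cost of finding one. It would be useful to have explicit
decompositions for particular classes, such as planar graphs or graphs of girth
five. In view of Theorem~\ref{thm:nopriority}, one can also ask which graphs
have a manipulation-resistant mechanism of the form ``first Pareto optimal
location''.

Our proof uses unit edge lengths in the classification of exits, and it uses
finiteness both to construct the order and in the induction of
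Lemma~\ref{lem:climb}. We do not know whether a bounded number of ballots
decides existence for weighted graphs, or what should replace the order for
infinite graphs.

\begin{thebibliography}{99}
\bibitem{Bu} N.~Bu. Unfolding the mystery of false-name-proofness.
\emph{Economics Letters}, 120, 2013.
\bibitem{DFMN} E.~Dokow, M.~Feldman, R.~Meir, and I.~Nehama. Mechanism design
on discrete lines and cycles. In \emph{Proc.\ EC}, pages 423--440, 2012.
\bibitem{FM} A.~Filimonov and R.~Meir. Strategyproof facility location
mechanisms on discrete trees. arXiv:2102.02610, 2021.
\bibitem{Gib} A.~Gibbard. Manipulation of voting schemes: A general result.
\emph{Econometrica}, 41, 1973.
\bibitem{Gor} S.~Gordon. Public decisions: Solidarity and the status quo.
\emph{Games and Economic Behavior}, 61, 2007.
\bibitem{Klaus} B.~Klaus. Target rules for public choice economies on tree
networks and in Euclidean spaces. \emph{Theory and Decision}, 51, 2001.
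\bibitem{Mou} H.~Moulin. On strategy-proofness and single peakedness.
\emph{Public Choice}, 35, 1980.
\bibitem{NTY} I.~Nehama, T.~Todo, and M.~Yokoo. Manipulation-resistant facility
location mechanisms for $ZV$-line graphs. arXiv:1804.03759, 2018.
\bibitem{NTYj} I.~Nehama, T.~Todo, and M.~Yokoo. Manipulation-resistant
false-name-proof facility location mechanisms for complex graphs.
\emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.
\bibitem{OTY} N.~Okada, T.~Todo, and M.~Yokoo. SAT-based automated mechanism
design for false-name-proof facility location. In \emph{Proc.\ PRIMA}, 2019.
\bibitem{OsTY} K.~Osoegawa, T.~Todo, and M.~Yokoo. Mechanism design for
facility location on wheel graphs (in Japanese). In \emph{Proc.\ FIT}, 2022.
\bibitem{Sat} M.~A. Satterthwaite. Strategy-proofness and Arrow's conditions.
\emph{Journal of Economic Theory}, 10, 1975.
\bibitem{SV} J.~Schummer and R.~V. Vohra. Strategy-proof location on a network.
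\emph{Journal of Economic Theory}, 104, 2002.
\bibitem{TIY} T.~Todo, A.~Iwasaki, and M.~Yokoo. False-name-proof mechanism
design without money. In \emph{Proc.\ AAMAS}, 2011.
\bibitem{TOY} T.~Todo, N.~Okada, and M.~Yokoo. False-name-proof facility
location on discrete structures. In \emph{Proc.\ ECAI}, 2020. arXiv:1907.08914.
\bibitem{YSM} M.~Yokoo, Y.~Sakurai, and S.~Matsubara. The effect of false-name
bids in combinatorial auctions: New fraud in Internet auctions. \emph{Games and
Economic Behavior}, 46, 2004.
\end{thebibliography}

\end{document}
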